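# Finite Sample Error Bounds for the Best Possible Parzen Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Parzen windows classify without training, and they form the first term of a series for regularized least squares (RLS). We ask whether a better kernel, or more terms, can make them as accurate as RLS. A Parzen window of order $k$ takes the sign of a sum over all $k$-tuples of training examples. Its kernel may be any function of the tuple and the test point, even a random one, provided that it is chosen independently of the sample. We consider unit-norm inputs whose labels equal a linear function of norm at most $R$. Here RLS has expected error at most $R^2/m$ with $m$ examples, in every dimension. We prove that, for $R$ above a constant multiple of $k$, every window of order $k$ has worst-case error at least $m^{-Ck^2/R^2-o(1)}$ in high dimension. A randomized window of order one achieves $Cm^{-c/R^2}$. Thus at every fixed order the best error exponent is $\Theta(1/R^2)$, while that of RLS is at least one. We also show that windows of order one can be held near chance when the label is one of $d$ binary features and $d\gg\log^5m$. The hard distributions contain repeated examples with heavy-tailed frequencies.

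## Introduction

Parzen windows and nearest neighbor rules predict by letting the stored examples vote. They solve no optimization problem, and with suitable parameters they are universally consistent (Devroye, Györfi, & Lugosi 1996). Kernel machines such as RLS use the same similarities, but first solve a system that couples all the examples. It is natural to ask what this training step is worth when the sample is finite.

Zhang, Peng, and Riedel (2005) observed that the Parzen classifier is the first term of the Neumann series for RLS, and derived an error bound from this fact. In their experiments Parzen windows and nearest neighbors both fell far behind RLS on data with many irrelevant dimensions. A comparison of upper bounds cannot show that such a gap is necessary. The Gaussian kernel might be at fault, or a few more terms of the series might close the gap.

Other negative results do not settle the matter.

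- Some concern a particular metric or local kernels (Langley & Iba 1993; Bengio, Delalleau, & Le Roux 2005).
- Some use targets that no kernel represents with small norm (Kamath, Montasser, & Srebro 2020), so they do not separate Parzen windows from RLS.
- Dagan and Feldman (2020) prove exponential lower bounds for learning large-margin halfspaces from non-adaptive statistical queries. Least squares is easy in that model.
- Diakonikolas et al. (2025) prove testing lower bounds for signs of low-degree polynomials in the coordinates of a sample. A Parzen kernel need not be polynomial, continuous or bounded.

In this paper we optimize over all sample-independent kernels and allow any fixed number of terms. For noiseless linear labels of norm at most $R$, our contributions are: (1) a lower bound $m^{-Ck^2/R^2-o(1)}$ for every window of order $k\le R/C$, in dimension at least $Ck\log m$; (2) an upper bound $Cm^{-c/R^2}$ at order one, and the rate of RLS at order $\lfloor 2R^2\rfloor$; (3) lower bounds when a single feature is relevant, which reach chance level for order one. The first result follows from a general theorem. If a few examples cannot reveal a label, then repeating examples with heavy-tailed frequencies forces a fixed-order window to make errors.

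## Parzen Windows

Let $z_j=(x_j,y_j)$, $1\le j\le m$, be independent examples from a distribution $\rho$, with $y_j\in\{-1,1\}$. The Parzen classifier is

$$g(x)=\operatorname{sign}\sum_{j=1}^m y_jK(x,x_j).\tag{1}$$

We take $\operatorname{sign}0=1$ and write $\operatorname{err}(g)=\rho\{g(x)\ne y\}$. All functions are measurable, and $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## Regularized Least Squares Method

RLS predicts with the sign of $\sum_j a_jK(x,x_j)$, where $(\mathbf K+m\lambda I)a=y$ and $\mathbf K$ is the kernel matrix. For $R\ge1$, let $\mathcal P(d,R)$ be the set of distributions on $\mathbb R^d\times\{-1,1\}$ such that, for some $w$ with $\|w\|\le R$,

$$\|x\|=1\quad\text{and}\quad y=\langle w,x\rangle\quad\text{almost surely}.$$

These problems have margin at least $1/R$. A standard leave-one-out argument (cf. Zhang 2003) shows that they are easy for RLS.

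**Lemma 1** *On $\mathcal P(d,R)$, RLS with $\lambda=1/m$ has expected error at most $R^2/(m+1)$ with the linear kernel, and at most $4R^2/(m+1)$ with the kernel $e^{-\|x-x'\|^2}$.*

**Proof** Let $f=\langle w,\cdot\rangle$. Take $m+1$ examples and put $a=(\mathbf K+I)^{-1}y$. The $j$th leave-one-out residual is $a_j/[(\mathbf K+I)^{-1}]_{jj}$, and the denominator is at least $1/(\mathbf K_{jj}+1)=1/2$. Since $y$ lies in the range of $\mathbf K$ and $(s+1)^2\ge4s$, the squared residuals sum to at most

$$4y^\top(\mathbf K+I)^{-2}y\le y^\top\mathbf K^+y\le\|f\|_K^2 .$$

By exchangeability the expected error is at most $\|f\|_K^2/(m+1)$. For the linear kernel, $\|f\|_K^2\le R^2$. On the sphere, $e^{-\|x-x'\|^2}-2e^{-2}\langle x,x'\rangle$ is positive semidefinite, so for the Gaussian kernel $\|f\|_K^2\le e^2R^2/2$. ∎

## Parzen Windows of Higher Order

A *Parzen window of order $k$* is a classifier

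$$g(x)=\operatorname{sign}\sum_{j_1,\dots,j_k=1}^m h(x;z_{j_1},\dots,z_{j_k}).\tag{2}$$

The kernel $h$ is any real function. It may depend on $m$, $d$, $R$ and a random seed independent of the data. Expectations include the seed. By averaging, we may assume that $h$ is symmetric in its last $k$ arguments.

Rule (1) has order one. Sums of lower order can be absorbed in (2), since $h$ may ignore arguments. The first $k$ terms of the Neumann series give

$$\sum_{i=0}^{k-1}\frac{(-1)^i}{(1+m\lambda)^{i+1}}\,\big(K(x,x_1),\dots,K(x,x_m)\big)(\mathbf K-I)^i\,y,$$

whose sign has order $k$. The same holds for any fixed polynomial in $\mathbf K$ of degree below $k$.

By inclusion and exclusion, sums over distinct indices also have the form (2). Hence a vote among classifiers trained in any manner on all subsamples of size $k$ has order $k$.

Finally, give each $k$-subset the vote $e^{-t\sum D(x,x_j)}\sum y_j$, where $D$ is any fixed dissimilarity. As $t\to\infty$, the classifier converges pointwise to a $k$-nearest neighbor rule with a particular treatment of ties. Our lower bounds hold on average over random distributions that do not depend on $h$, so they pass to such limits.

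## Upper Bounds for Parzen Windows

The two constructions in this section use familiar ideas. The first is random projection (Arriaga & Vempala 2006) followed by binning (Datar et al. 2004). Its analysis by randomized rounding follows Alon and Klartag (2017) and Grønlund, Kamma, and Larsen (2020).

**Lemma 2** *There is a random positive semidefinite kernel for which rule (1) has expected error at most $Cm^{-c/R^2}$ on $\mathcal P(d,R)$.*

**Proof** Let $D=\lfloor\log m/(2\log32)\rfloor$. We may assume $D\ge1$. Take independent standard Gaussian vectors $b_l$ and uniform variables $U_l\in[0,1]$. Put

$$q(x)=\big(\lfloor\langle b_l,x\rangle+U_l\rfloor\big)_{l\le D},\qquad K(x,x')=\mathbf 1\{q(x)=q(x')\}.$$

The variables $\langle b_l,w\rangle q_l(x)$ are independent and have mean $\langle w,x\rangle=y$. Each is a product of sub-Gaussian variables and has sub-exponential norm at most $CR$. By Bernstein's inequality (Vershynin 2018), the classifier

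$$g_0(x)=\operatorname{sign}\sum_l\langle b_l,w\rangle q_l(x)$$

has expected error at most $2e^{-cD/R^2}$.

This classifier is constant on each cell of $q$. In a nonempty cell, (1) can differ from $g_0$ only if at least half of the examples there disagree with $g_0$. By Markov's inequality, the expected error of (1) is at most $3\,\mathbb E\operatorname{err}(g_0)$ plus the probability that the test cell is empty.

We have $\|q(x)\|_1\le3D$ except with probability $e^{-cD}$. There are at most $2^D\binom{4D}{D}\le32^D\le\sqrt m$ such cells. A cell of mass $p$ contains the test point and no example with probability $p(1-p)^m\le1/m$. So the test cell is empty with probability at most $e^{-cD}+m^{-1/2}$. ∎

The second construction is a core-set argument (cf. Bădoiu & Clarkson 2003).

**Lemma 3** *There is a Parzen window of order $k=\lfloor2R^2\rfloor$ with expected error at most $2R^2/(m+1)$ on $\mathcal P(d,R)$.*

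**Proof** For a set $B$ of examples, let $w_B$ be the minimum norm linear interpolant and let $s(B)=2\lfloor\|w_B\|^2\rfloor-|B|$. Put

$$h(x;z_1,\dots,z_k)=(2m^k)^{s(B)}\operatorname{sign}\langle w_B,x\rangle,\qquad B=\{z_1,\dots,z_k\},$$

with $h=0$ if no interpolant exists.

Among $m+1$ examples, consider a nonempty set $B$ that maximizes $s$. Singletons have score one, so $|B|\le k$. Adding a misclassified example would increase $\|w_B\|^2$ by at least one, and hence increase $s$. So every maximizer classifies all $m+1$ examples correctly.

Choose at most $k$ indices that represent one maximizer. If any other index is left out, the terms of greatest weight all classify it correctly, and they outweigh the remaining terms. Exchangeability finishes the proof. ∎

## Lower Bound for Parzen Windows

When examples are repeated, (2) is the sign of a polynomial in their multiplicities. We first show that heavy-tailed multiplicities often let a few examples determine this sign. We then show that this can still happen when those examples give the wrong answer.

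To cover a data-driven choice among several kernels, we treat $N$ windows $h_1,\dots,h_N$ of order $k$ at once. Put $\kappa=Nk$. The case of a single window is $N=1$.

### Cores

Fix test points $\xi_1,\dots,\xi_N$, one for each window. Given examples $z_j$ with positive weights $n_j$, and an index set $I$, define

$$F_i(I)=\sum_{j_1,\dots,j_k\in I}h_i(\xi_i;z_{j_1},\dots,z_{j_k})\,n_{j_1}\cdots n_{j_k}.$$

Define $A_i(I)$ in the same way with $|h_i|$, and let $A(I)=\prod_iA_i(I)$. By symmetry, the coefficients of $A_i$ as a polynomial in the weights are the absolute values of those of $F_i$. The polynomial $A$ is homogeneous of degree $\kappa$. The *share* of a monomial is its value, including its coefficient, divided by the value of the polynomial.

Let $c_1=c_1(\kappa)$ be the constant fixed in the proof of Lemma 4. A set $T$ is a *core* if

- (a) $|F_i(T)|\ge c_1A_i(T)>0$ for every $i$;
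- (b) some monomial containing all the variables of $T$ has share at least $c_1$ in $A(T)$.

In particular $1\le|T|\le\kappa$. A core $T$ *decides* $I\supseteq T$ if

$$G(T,I):=\sum_{i=1}^N\frac{A_i(I)-A_i(T)}{|F_i(T)|}\le\zeta:=2^{-k-2}.\tag{3}$$

In that case $A(I)\le e^\zeta A(T)\le2A(T)$. So a monomial whose variables are exactly those of $T$ has share at least $c_1/2$ in $A(I)$. It follows that

$$\text{at most }2/c_1\text{ cores decide }I.\tag{4}$$

From now on the weights are independent, with $\Pr(n_j=2^l)=2^{-l-1}$ for $l=0,1,\dots$. Truncation at $s\ge1$ and Markov's inequality give

$$\Pr\Big(\sum_{j\le M}n_j>s\Big)\le\frac{M(2+\log_2s)}{s}.\tag{5}$$

The next lemma is in the spirit of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Here a few variables must outweigh the sum of everything else, while their weights stay nearly linear in $M$.

**Lemma 4** *There is $C_1=C_1(\kappa)\ge2$ such that the following holds for $M\ge M_0(\kappa)$. Fix the test points and $z_1,\dots,z_M$, and suppose that $A([M])$ is not the zero polynomial. With probability at least $(\log M)^{-C_1}$, some core of total weight at most $M(\log M)^{C_1}$ decides $[M]$.*

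**Proof** *Step 1: a monomial with a large share.* Let $s_B(n)$ be the share of the monomial $B$ in $A([M])$. Consider the probability distribution

$$\Pi(n,B)=\Pr(n)\,s_B(n).$$

There are at most $M^\kappa$ monomials, so the pairs with $s_B(n)\ge1/(2M^\kappa)$ have $\Pi$-mass at least $1/2$.

Put $L=\lceil2\kappa\log_2M\rceil+2$ and $\eta=2^{-\kappa}/L$. Call a variable *heavy* if the monomials containing it have total share at least $\eta$. At most $\kappa/\eta$ variables are heavy.

Start from a pair with $s_B(n)\ge1/(2M^\kappa)$. While $B$ has a variable that is not heavy, double the first such variable. A doubling multiplies $A([M])$ by at most $1+2^\kappa\eta=1+1/L$, and the value of $B$ by at least two. Thus $s_B$ grows by a factor of at least $2/(1+1/L)\ge\sqrt2$, and the process stops within $L$ steps.

Each step halves $\Pr(n)$. So the whole process multiplies $\Pi(n,B)$ by at least $(1+1/L)^{-L}\ge1/e$. Each final pair comes from at most $(L+1)^\kappa$ initial pairs. Hence

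$$\Pi\{\text{all variables of }B\text{ are heavy}\}\ge\frac1{2e(L+1)^\kappa}.$$

For each $n$ there are at most $(\kappa/\eta)^\kappa$ such monomials. Therefore

$$\mathbb E\max_Bs_B(n)\ge p:=c_\kappa(\log M)^{-2\kappa}.$$

By (5), with probability at least $p/4$ we have both

$$\max_Bs_B(n)\ge p/2\quad\text{and}\quad\sum_jn_j\le M(\log M)^{2\kappa+2}.\tag{6}$$

*Step 2: making a core.* Suppose (6) holds, and let $T$ be the set of variables of a largest monomial. The ratios $A_i(T)/A_i([M])$ are at most one and their product is at least $p/2$. So each is at least $p/2$.

Replace $n_j$ by $t_jn_j$ for $j\in T$, and divide each $F_i(T)$ by the original value of $A_i(T)$. This gives polynomials in $t$ whose coefficients have $\ell_1$-norm one. Their product is nonzero and has degree $\kappa$, so it does not vanish on the whole grid $\{1,2,4,\dots,2^\kappa\}^T$. By compactness, its absolute value is at least some $c_0(\kappa)>0$ at a grid point.

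Moving to that point multiplies $A(T)$ by at most $2^{\kappa^2}$. Also, $A(T)$ has at most $4^\kappa$ monomials. Since each $|F_i(T)|/A_i(T)$ is at most one, $T$ is now a core with

$$c_1=2^{-\kappa^2}\min(c_0,4^{-\kappa}).$$

*Step 3: making it decide.* Multiply all weights in $T$ by a further power of two $b$. By homogeneity $T$ remains a core. Each $F_i(T)$ is multiplied by $b^k$, while $A_i([M])-A_i(T)$ is multiplied by at most $b^{k-1}$. Thus

$$G(T,[M])\le\frac{2^{\kappa k+1}N}{c_1pb}.$$

This is at most $\zeta$ for a fixed $b\le C_\kappa/p$.

Steps 2 and 3 multiply $\Pr(n)$ by at least $(2^\kappa b)^{-\kappa}$, and the total weight by at most $2^\kappa b$. By (4), each resulting weight vector has at most $(2/c_1)(\kappa+1)^\kappa$ preimages. The lemma follows. ∎

### Comparison with independent examples

Whether a core decides depends on all the other examples, and together they may determine the target. The next lemma controls them through their $k$-wise marginals alone. It uses the second moment method for spread measures (cf. Talagrand 2010).

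**Lemma 5** *Let $\mu$ be a probability measure and $\Lambda$ a positive integer. Let $\phi\ge0$ be a symmetric function of between $1$ and $k$ points. For a finite sequence $\omega$, put $\Phi(\omega)=\sum_{1\le|I|\le k}\phi(\omega_I)$.*

*Let $\omega'$ be a random sequence of length $\ell$, and let $E$ be an event of probability at least $1/2$ on which $\Phi(\omega')>s>0$. Suppose that*

$$\Pr(E,\ \omega'_I\in\cdot\,)\le\Lambda^{|I|}\mu^{\otimes|I|}\qquad(1\le|I|\le k).$$

*Then a sequence $\omega$ of $\Lambda\ell$ independent points from $\mu$ satisfies $\Pr(\Phi(\omega)\ge s/4)\ge2^{-k-3}$.*

**Proof** Divide $[\Lambda\ell]$ into $\ell$ blocks of size $\Lambda$. Independently, place $\omega'_j$ at a uniform position in block $j$. Let $O_I$ be the event that all positions in $I$ are occupied, and let $\tilde\omega_I$ be their occupants. Then

$$\Pr(E,\ O_I,\ \tilde\omega_I\in\cdot\,)\le\mu^{\otimes|I|}.\tag{7}$$

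For $1\le|I|\le k$, let $f_I$ be the density, with respect to $\mu^{\otimes|I|}$, of the measure

$$S\mapsto\mathbb E\Big[\frac{\phi(\tilde\omega_I)}{\Phi(\omega')};\ E,\ O_I,\ \tilde\omega_I\in S\Big].$$

By (7), $f_I\le\phi/s$. The fractions in this definition sum to one over the occupied sets $I$. So $V=\sum_If_I(\omega_I)$ satisfies

$$V\le\Phi(\omega)/s,\qquad \mathbb EV=p:=\Pr(E).$$

For $J\subseteq I$, let $f_{I,J}$ be the marginal of $f_I$ on $J$. By (7) again, $\sum_{I\supseteq J}f_{I,J}\le1$, including for empty $J$. Independence gives

$$\mathbb EV^2=\sum_{I,I'}\int f_{I,I\cap I'}f_{I',I\cap I'}\le\sum_J\int\Big(\sum_{I\supseteq J}f_{I,J}\Big)^2\le\sum_I2^{|I|}\int f_I\le2^kp.$$

By the Paley–Zygmund inequality, $\Pr(V\ge p/2)\ge p/2^{k+2}$. Since $p\ge1/2$, the lemma follows. ∎

### Opaque families

Let $(P_\theta)$ be a family of distributions of examples, with a random parameter $\theta$. Put $Q_r=\mathbb E_\theta P_\theta^{\otimes r}$. Let $\nu$ be a reference distribution under which the label is a fair sign independent of the input.

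For given $m$ and $\kappa$, call the family *$\Lambda$-opaque* if there is a class of *regular* tuples, closed under permutations and subtuples, such that for $1\le r\le3\kappa$:

- (i) irregular $r$-tuples have probability at most $m^{-5\kappa}$ under both $Q_r$ and $\nu^{\otimes r}$;
- (ii) on regular tuples, $Q_r$ has a density $q_r$ with respect to $\nu^{\otimes r}$, and, with $q_0=1$,

$$\Lambda^{-r}\le q_r(z_1,\dots,z_r)\le\Lambda\,q_{r-1}(z_1,\dots,z_{r-1}).$$

**Theorem 6** *Let $m\ge m_0(\kappa)$, and let $(P_\theta)$ be $\Lambda$-opaque for an integer $\Lambda$ with $\Lambda^{4\kappa}\le\sqrt m$. There is a random distribution $\rho$, which mixes one $P_\theta$ with point masses drawn from that $P_\theta$, such that any $N$ Parzen windows $g_1,\dots,g_N$ of order $k$ satisfy*

$$\mathbb E\min_i\operatorname{err}(g_i)\ge\Lambda^{-4\kappa}(\log m)^{-C_\kappa}.$$

**Proof** Write $a\gtrsim b$ for $a\ge b(\log m)^{-C_\kappa}$. Put

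$$W_0=\frac m{\log^3m},\qquad M=\Big\lfloor\frac{W_0}{(\log m)^{C_1}}\Big\rfloor,\qquad J=\lceil\log^2m\rceil,$$

$$M_1=\Big\lfloor\frac M{4J\Lambda}\Big\rfloor,\qquad\delta=\frac{M_1}{4m}.$$

Then $M_1\gtrsim m/\Lambda$. Draw $\theta$, examples $z_1,\dots,z_{M_1}$ from $P_\theta$, and independent weights $n_j$. With $W=\sum_{j\le M_1}n_j$, let

$$\rho=\delta P_\theta+(1-\delta)\sum_{j\le M_1}\frac{n_j}{W}\,[\text{point mass at }z_j].\tag{8}$$

This construction does not depend on the kernels, so we may fix their seeds.

We may also assume that $h_i(x;z,\dots,z)\ne0$ almost surely when $x$ and $z$ are drawn independently from $\nu$. Indeed, $h_i+\epsilon$ has this property for all but countably many $\epsilon$. Its classifier converges pointwise to $g_i$ as $\epsilon\downarrow0$, and the bound passes to the limit.

We compare two experiments. In the *null* experiment, the labeled test points and the examples $z_1,z_2,\dots$ are independent draws from $\nu$. In the *true* experiment they are independent draws from $P_\theta$, given $\theta$. In both, every example has an independent weight.

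*Step 1: cores in the null experiment.* By Lemma 4 and symmetry, there is $t\le\kappa$ such that, with probability $\gtrsim M^{-t}$, the set $[t]$ is a core of weight at most $W_0$ that decides $[M]$.

Let $u$ consist of the unlabeled test points and the first $t$ weighted examples. If $u$ makes $[t]$ a core, then for a set $I$ of further indices, $G([t],[t]\cup I)$ has the form $\Phi$ of Lemma 5. The points are the weighted examples. The function $\phi$ collects the terms of (3) that use exactly a given set of examples outside $[t]$.

Call a group of $\Lambda(2M_1-t)$ further weighted examples *loud* if $\Phi\ge\zeta/4$ on it. Let $U$ be the set of $u$ for which $[t]$ is a core of weight at most $W_0$ and a null group is loud with probability less than $2^{-k-3}$.

The set $[M]\setminus[t]$ contains $J$ disjoint groups. If $[t]$ decides $[M]$, at most four of them are loud. When each is loud with probability at least $2^{-k-3}$, this has probability at most $e^{-c_kJ}\le m^{-2\kappa}$. Consequently $U$ has null probability $\gtrsim M^{-t}$.

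*Step 2: wrong cores in the true experiment.* Let $u^+$ be $u$ together with the test labels. Let $U^+$ be the set on which:

- $u\in U$;
- the $N+t$ labeled points form a regular tuple;
- the label of $\xi_i$ differs from $\operatorname{sign}F_i([t])$ for every $i$.

The null test labels are independent fair signs. By (i), $U^+$ has null probability $\gtrsim M^{-t}$. By (ii), its true probability satisfies

$$\Pr(U^+)\gtrsim\Lambda^{-N-t}M^{-t}\ge m^{-\kappa-1/4}.\tag{9}$$

Let $\mathrm{Reg}$ be the event that all tuples of at most $3\kappa$ among the labeled test points and $z_1,\dots,z_{2M_1}$ are regular. By (i), it fails with probability at most $3\kappa m^{-2\kappa}$.

Condition on $u^+\in U^+$. By (ii), the law of any $r\le k$ further examples, restricted to $\mathrm{Reg}$, is at most $\Lambda^r\nu^{\otimes r}$. Their weights have the same law as in the null experiment. Lemma 5 and the definition of $U$ therefore give, for almost every such $u^+$,

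$$\Pr\big(\mathrm{Reg},\ G([t],[2M_1])>\zeta\ \big|\ u^+\big)<1/2.$$

By (5), $\sum_{t<j\le M_1}n_j>W_0$ has probability at most $1/4$. So with probability at least

$$\tfrac14\Pr(U^+)-3\kappa m^{-2\kappa}\gtrsim\Lambda^{-N-t}M^{-t},$$

the set $[t]$ is a core that decides $[2M_1]$, all its $N$ signs are wrong, and $W\le2W_0$.

The same holds for every $t$-subset of $[M_1]$. By (4), some core $T\subseteq[M_1]$ has these properties with probability

$$\gtrsim\binom{M_1}{t}\Lambda^{-N-t}M^{-t}\gtrsim\Lambda^{-N-2t}.\tag{10}$$

*Step 3: drawing the sample.* Generate $m$ examples from (8), using $z_{M_1+1},z_{M_1+2},\dots$ for the draws from the component $P_\theta$. Let $v_j$ be the number of times index $j$ is used, and put $\tau=(1-\delta)m/W$. On the event in (10), $\tau\ge(\log m)^3/4$.

Choose $\eta=\eta(\kappa)\in(0,1)$ with $(1+\eta)^k-1\le c_1/4$. By Markov's and Chernoff's inequalities, the following holds with conditional probability at least $1/2$: at most $M_1$ draws come from $P_\theta$, and $|v_j-\tau n_j|\le\eta\tau n_j$ for all $j\le M_1$.

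Then $v_j\le2\tau n_j$ for all $j\le2M_1$, and no later index is used. The sum (2) for $h_i$ at $\xi_i$, divided by $\tau^k$, differs from $F_i(T)$ by at most

$$\frac{c_1}4A_i(T)+2^k\big(A_i([2M_1])-A_i(T)\big)\le\frac12|F_i(T)|.$$

So every $g_i$ misclassifies its test point.

Given $\theta$, the test points are independent draws from $P_\theta$, independent of $\rho$ and the sample. Since $\rho\ge\delta P_\theta$,

$$\mathbb E\min_i\operatorname{err}(g_i)\ge\mathbb E\prod_i\operatorname{err}(g_i)\gtrsim\delta^N\Lambda^{-N-2t}\gtrsim\Lambda^{-4\kappa}.\qquad∎$$

### Linear labels

Let $\gamma=1/R$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Under $P_\theta$, let $y$ be a fair sign and let $x$ be uniform among the unit vectors with $\langle\theta,x\rangle=\gamma y$. Then $y=\langle R\theta,x\rangle$, so the distribution (8) belongs to $\mathcal P(d,R)$.

**Lemma 7** *There is an absolute constant $C_0$ such that, if $R^2\ge24\kappa$, $m\ge m_0(\kappa)$ and $d=\lceil C_0\kappa\log m\rceil$, this family is $\Lambda$-opaque with $\Lambda=\lceil4e^{2\gamma^2d}\rceil$.*

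**Proof** Under $\nu$, let $x$ be uniform on the sphere. Call a tuple regular if the Gram matrix $\Sigma$ of its inputs satisfies $\|\Sigma-I\|<1/2$ in operator norm.

The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek 2001). Normalize its columns and take $n\in\{d-1,d\}$. It follows that the Gram matrix $\Sigma'$ of $r\le3\kappa$ uniform unit vectors satisfies $\|\Sigma'-I\|\le1/4$, except with probability $2e^{-cd}$.

Under $\nu$ we have $\Sigma=\Sigma'$ with $n=d$. Under $P_\theta$ we have

$$\Sigma=\gamma^2yy^\top+(1-\gamma^2)\Sigma'$$

with $n=d-1$. Since $\gamma^2r\le1/8$, condition (i) holds for large $C_0$.

For fixed linearly independent inputs and uniform $\theta$, the vector $u=(\langle\theta,x_j\rangle)_{j\le r}$ has density

$$b_r(\det\Sigma)^{-1/2}(1-u^\top\Sigma^{-1}u)_+^{(d-r-2)/2},\qquad b_r=\frac{\Gamma(d/2)}{\pi^{r/2}\Gamma((d-r)/2)}.$$

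If the inputs are also independent and uniform, the $u_j$ are independent. Conditioning on $u=\gamma y$ gives the law of the inputs under $Q_r$, given the labels. By Bayes' formula, and continuity in $u$ on regular tuples,

$$q_r=\frac{b_r}{b_1^r}\,(\det\Sigma)^{-1/2}\,\frac{(1-a_r)^{(d-r-2)/2}}{(1-\gamma^2)^{r(d-3)/2}},\qquad a_r=\gamma^2y^\top\Sigma^{-1}y.$$

We use three facts.

- The function $\Gamma(s+\frac12)/\Gamma(s)$ increases and lies between $\sqrt{s-1/2}$ and $\sqrt s$. Hence $1/2\le b_r/(b_{r-1}b_1)\le1$.
- The quantity $y^\top\Sigma^{-1}y$ is the squared norm of the minimum norm interpolant. Hence $a_{r-1}\le a_r\le2r\gamma^2\le1/4$.
- Adding the last input multiplies $\det\Sigma$ by its squared distance from the span of the others. This factor lies in $[1/2,1]$.

They give

$$q_r\ge2^{-r}e^{-2r\gamma^2d},\qquad\frac{q_r}{q_{r-1}}\le\sqrt2\,(1-a_{r-1})^{-1/2}e^{\gamma^2d}\le2e^{\gamma^2d}.$$

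This proves (ii). ∎

The best dimension-free error bound at order $k$ is

$$e_k(m,R)=\sup_d\ \inf_h\ \sup_{\rho\in\mathcal P(d,R)}\mathbb E\operatorname{err}(g),$$

where the infimum includes random kernels. We can now state the main result.

**Theorem 8** *There are absolute constants $c,C$ with the following property. Let $\kappa=Nk$, $R\ge C\kappa$, $m\ge m_0(\kappa)$ and $d\ge C\kappa\log m$. For any $N$ Parzen windows of order $k$, there is $\rho\in\mathcal P(d,R)$ such that*

$$\mathbb E\min_i\operatorname{err}(g_i)\ge m^{-C\kappa^2/R^2}(\log m)^{-C_\kappa}.\tag{11}$$

*For $R\ge Ck$,*

$$\frac c{R^2}\le\liminf_{m\to\infty}\frac{-\log e_k(m,R)}{\log m}\le\limsup_{m\to\infty}\frac{-\log e_k(m,R)}{\log m}\le\frac{Ck^2}{R^2}.\tag{12}$$

**Proof** Place the family of Lemma 7 in a subspace of $\mathbb R^d$. Its constant satisfies $\Lambda\le6m^{2C_0\kappa/R^2}$, so $\Lambda^{4\kappa}\le\sqrt m$ when $C$ and $m_0$ are large. Theorem 6 gives (11) on average over $\rho$, and hence for some $\rho$. Taking $N=1$ gives the last inequality of (12). Lemma 2 gives the first. ∎

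## Irrelevant Dimensions

We now turn to the simplest problem with irrelevant features. Let $\mathcal D_d$ be the set of distributions with $x\in\{-1,1\}^d$ whose label equals one unknown coordinate $x_\theta$. After scaling the inputs by $1/\sqrt d$, Lemma 1 shows that RLS has expected error at most $d/(m+1)$.

**Theorem 9**

*(a) Let $\kappa=Nk$ and $m_0(\kappa)\le m\le e^{c_\kappa d}$. For any $N$ Parzen windows of order $k$, there is $\rho\in\mathcal D_d$ with $\mathbb E\min_i\operatorname{err}(g_i)\ge(\log m)^{-C_\kappa}$.*

*(b) Let $0<\epsilon<1/2$, $m\ge3$ and $d\ge C_\epsilon\log^5m$. For any Parzen window of order one, there is $\rho\in\mathcal D_d$ with $\mathbb E\operatorname{err}(g)\ge1/2-\epsilon$.*

**Proof** Let $\theta$ be uniform in $[d]$. Under $P_\theta$, let $x$ be uniform and $y=x_\theta$. Let $\nu$ be uniform on all pairs $(x,y)$.

(a) Call an $r$-tuple regular if each of the $2^r$ sign patterns occurs in between $2^{-r}d/2$ and $3\cdot2^{-r}d/2$ coordinates of its inputs. Chernoff's inequality gives (i). The density $q_r$ is $2^r$ times the fraction of coordinates that match all the labels, so it lies in $[1/2,3/2]$. Apply Theorem 6 with $\Lambda=3$.

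(b) It suffices to prove the bound $1/2-O(\epsilon)$ for a fixed seed, on average over a random $\rho$ that does not depend on $h$. Let $\ell=\sum_{j\le m}1/j$. Draw $z_1,\dots,z_m$ from $P_\theta$. Let $\rho$ give mass $\epsilon/(j\ell)$ to $z_j$ and mass $1-\epsilon$ to $P_\theta$.

A sample from $\rho$ consists of independent draws from $P_\theta$, repeated with multiplicities $v_j$ that sum to $m$. The multiplicities are independent of $\theta$ and of the draws.

*Step 1: the multiplicities.* Put $\psi(t)=\#\{j:v_j>t\}$. We claim that, with probability at least $1-\epsilon$,

$$\min(m,m/t)\le64\epsilon^{-2}\ell\,(\psi(t)+1)\quad\text{for all }t>0.\tag{13}$$

The count of atom $j$ is binomial with mean $\mu_j=\epsilon m/(j\ell)$. Let $b$ be a power of two with $\mu_b\ge16/\epsilon$. By Chebyshev's and Markov's inequalities, at least $b/2$ of the first $b$ atoms have count at least $\mu_b/2$, except with probability $8/\mu_b$. These exceptional probabilities sum to at most $\epsilon$.

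For $t\ge1$, take the largest power of two $b$ with $\mu_b\ge16t/\epsilon$. Then $\psi(t)\ge b/2$ and $m/t<32b\ell/\epsilon^2$. If no such $b$ exists, then $m/t<16\ell/\epsilon^2$. The case $t<1$ follows from $t=1$. This proves (13).

Fix multiplicities satisfying (13), discard those that are zero, and fix a test input $x$. Let $H(z)$ be $h(x;z)$ minus a median of $h(x;\cdot)$ under $\nu$. The prediction is positive exactly when $S=\sum_jv_jH_j\ge t_0$. Here $t_0$ is a constant and the $H_j$ are the values of $H$ at the independent draws.

*Step 2: the tails of $H$.* Put $\eta=\epsilon^5/\ell$. Call $\theta$ *good* if, for every half-line $I$ not containing zero,

$$|P_\theta(H\in I)-\nu(H\in I)|\le\eta\,\nu(H\in I)+\epsilon/m.\tag{14}$$

The density of $P_\theta$ with respect to $\nu$ is $1+yx_\theta$. So (14) is automatic for sets of $\nu$-measure at most $\epsilon/m$. For any nonempty set $B$, the level-one inequality (Impagliazzo, Moore, & Russell 2014) states that

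$$\sum_\theta\Big(\frac{P_\theta(B)}{\nu(B)}-1\Big)^2=\sum_\theta\mathbb E_\nu[yx_\theta\mid B]^2\le2\log\frac1{\nu(B)}.$$

The remaining sets $\{H\in I\}$ form two finite nested families. Divide them into $O_\epsilon(\ell/\eta)$ nested groups, within each of which the measures differ by a factor of at most $1+\eta/4$. For (14), it suffices to have relative error at most $\eta/4$ on the smallest and largest set of each group. Each such set excludes $O_\epsilon(\ell/\eta^2)$ values of $\theta$. Thus all but $O_\epsilon(\ell^5)\le\epsilon d$ values are good.

*Step 3: comparison with $\nu$.* Let $H_j,\tilde H_j$ be independent copies of $H$ under $\nu$. Let $\beta_j$ be independent Bernoulli variables of mean $2\eta$. Put $H_j^+=H_j$ if $\beta_j=0$, and $H_j^+=\max(H_j,\tilde H_j,0)$ otherwise.

For $t\ge0$ we have $p=\nu(H>t)\le1/2$, so

$$\Pr(H_j^+>t)=p+2\eta p(1-p)\ge(1+\eta)p.$$

For $t<0$ we have $\Pr(H_j^+\le t)=(1-2\eta)\nu(H\le t)$. Hence, for good $\theta$ and all $t$,

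$$P_\theta(H>t)\le\Pr(H_j^+>t)+\epsilon/m.$$

Replace the at most $m$ summands one at a time, and repeat the argument for $-H$. With $\Delta=\sum_jv_j\beta_j(|H_j|+|\tilde H_j|)$, we obtain

$$\big|P_\theta(S\ge t_0)-\nu(S\ge t_0)\big|\le\epsilon+\Pr(\Delta>0,\ |S-t_0|\le\Delta).\tag{15}$$

On the right, the $H_j$ have their law under $\nu$.

*Step 4: the right side of (15) is $O(\epsilon)$.* Let $s$ be the least nonnegative number with $\sum_j\nu(v_j|H|>s)\le\epsilon^{-2}$. If $s=0$, then $\Pr(\Delta>0)\le4\eta\epsilon^{-2}=O(\epsilon)$.

Suppose $s>0$. By (13),

$$\Pr(\Delta>s)\le4\eta\,\mathbb E_\nu\sum_j\min\Big(1,\frac{v_j|H|}s\Big)\le4\eta\,\mathbb E_\nu\min\Big(m,\frac{m|H|}s\Big)\le256\,\eta\epsilon^{-2}\ell(\epsilon^{-2}+1)=O(\epsilon).$$

For a random variable $V$, let $Q(V)$ be the largest probability of a closed interval of length $s/2$. The Kolmogorov–Rogozin inequality (see Esseen 1966) states that, for independent summands,

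$$Q\Big(\sum_jV_j\Big)\le C\Big(\sum_j(1-Q(V_j))\Big)^{-1/2}.$$

An interval of length $s/2$ that contains zero misses all values of magnitude at least $s$. One that does not contain zero misses half the mass of $v_jH_j$, since zero is a median. So $1-Q(v_jH_j)\ge\frac12\nu(v_j|H|\ge s)$.

By minimality of $s$, $\sum_j\nu(v_j|H|\ge s)\ge\epsilon^{-2}$. Hence $\Pr(|S-t_0|\le s)\le4Q(S)=O(\epsilon)$, as required.

*Step 5: the error.* For all good $\theta$, the probability of predicting $+1$ is within $O(\epsilon)$ of a number that does not depend on $\theta$. A test input from $P_\theta$ is uniform and independent of $\theta$, and its label is $x_\theta$. Averaged over $\theta$, the error at $x$ is therefore at least

$$\frac12-\frac1{2d}\Big|\sum_\theta x_\theta\Big|-O(\epsilon).$$

The middle term has mean at most $1/(2\sqrt d)$. The component $P_\theta$ has mass $1-\epsilon$, and (13) holds with probability at least $1-\epsilon$. This proves (b). ∎

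## Discussion

Theorem 8 shows that the weakness of Parzen windows is not a property of the Gaussian kernel. It persists for signed, asymmetric, label-dependent and random kernels, and for every fixed truncation of the Neumann series. It also persists when the best of a fixed number of kernels is selected from the data, by cross-validation or by any other method. The targets are noiseless and linear, so the separation does not come from a lack of smoothness.

The proof identifies the cause. In a sum of fixed order, frequent examples can outvote all the rare ones. RLS fits a frequent example and still fits the rest, and Lemma 1 is unaffected by the frequencies.

Three limits of the results should be noted.

1. They are worst-case bounds, and the hard distributions have atoms and depend on $m$. They do not say that Parzen windows fail on every problem with irrelevant features.
2. They do not cover a kernel learned from the sample, beyond a choice among $N$ candidates. The constants $C_\kappa$ and $m_0(\kappa)$ grow with $\kappa$.
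3. The exponent is determined up to a factor $O(k^2)$, so its dependence on the order remains open. By (12), a dimension-free rate of $m^{-1/2}$ requires order at least $cR$. By Lemma 3, order $\lfloor2R^2\rfloor$ suffices for the rate $1/m$.

## Summary

We have bounded the finite sample error of the best Parzen window whose kernel is independent of the sample. For unit-norm inputs and noiseless linear labels of large norm $R$, its dimension-free error exponent is $\Theta(1/R^2)$ at every fixed order, while RLS has error at most $R^2/m$. When the label is one of $d$ binary features, the worst-case error at each fixed order stays above an inverse power of $\log m$ for all large sample sizes up to an exponential in $d$. At order one it is near chance when $d\gg\log^5m$. In this sense, the gap that Zhang, Peng, and Riedel observed cannot be closed by changing the kernel or by keeping a fixed number of terms of their series.

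## References

Alon, N., and Klartag, B. 2017. Optimal compression of approximate inner products and dimension reduction. In *FOCS*.

Arriaga, R. I., and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63:161–182.

Bădoiu, M., and Clarkson, K. L. 2003. Smaller core-sets for balls. In *SODA*.

Bengio, Y.; Delalleau, O.; and Le Roux, N. 2005. The curse of highly variable functions for local kernel machines. In *NIPS*.

Dagan, Y., and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*.

Datar, M.; Immorlica, N.; Indyk, P.; and Mirrokni, V. 2004. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

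Devroye, L.; Györfi, L.; and Lugosi, G. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.

Diakonikolas, I.; Kane, D. M.; Liu, S.; and Pittas, T. 2025. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Esseen, C. G. 1966. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5:210–216.

Grønlund, A.; Kamma, L.; and Larsen, K. G. 2020. Near-tight margin-based generalization bounds for support vector machines. In *ICML*.

Impagliazzo, R.; Moore, C.; and Russell, A. 2014. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28:173–176.

Kamath, P.; Montasser, O.; and Srebro, N. 2020. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*.

Langley, P., and Iba, W. 1993. Average-case analysis of a nearest neighbor algorithm. In *IJCAI*.

Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7:105–113.

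Talagrand, M. 2010. Are many small sets explicitly small? In *STOC*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhang, P.; Peng, J.; and Riedel, N. 2005. Finite sample error bound for Parzen windows. In *AAAI*.

Zhang, T. 2003. Leave-one-out bounds for kernel methods. *Neural Computation* 15:1397–1437.
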